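# Tight Integrality Gaps for Single-Source 2-Route Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single-source 2-route cut problem one deletes edges or nodes of minimum total cost so that none of $h$ terminals keeps two disjoint paths from a source. Chekuri and Khanna rounded the natural LP with a loss of $O(\log n)$ in undirected graphs, for edge weights and node weights alike. They asked whether a constant is possible, and they pointed out the lack of strong lower bounds. We determine how far this rounding can be improved.

With node weights, we construct undirected instances whose integrality gap tends to $4$, and we give a rounding that loses a factor of $4$. Both bounds hold for edge-disjoint and for node-disjoint paths. With edge weights and edge-disjoint paths the gap is exactly $2$. Constant bounds do not extend to directed graphs with arc weights. There the gap is $\Theta(\log h)$, and under the Small-Set Expansion Hypothesis every constant-factor approximation is NP-hard.

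## 1 Introduction

We study the LP relaxation of the *single-source 2-route cut* problem. The input is a graph $G=(V,E)$ on $n$ nodes, a source $s$, and terminals $t_1,\dots,t_h$. A terminal is *2-separated* from $s$ if there are no two disjoint paths from $s$ to it. The goal is a cheapest set of deletions that 2-separates every terminal. The dual of the relaxation packs pairs of disjoint paths, so its integrality gap is also the flow-cut gap for single-source 2-route flows.

If terminals must be disconnected outright, they can be merged into one sink and the gap is $1$. Merging fails for two routes, because each terminal may keep a different bottleneck. Chekuri and Khanna [5] showed that the problem is APX-hard and bounded the gap by $O(\log n)$. They asked whether the LP yields a constant factor, and they singled out lower bounds on 2-route gaps as a difficult direction. For the single-source problem we know of no earlier lower bound above $2$, a value that a bundle of parallel edges already approaches.

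**Problem variants:** We consider three settings.

- *Node-weighted.* The graph is undirected, and we delete nodes other than $s$ and the terminals. The paths may be required to be edge-disjoint or internally node-disjoint. The second version is a feedback problem: hit every cycle that contains both $s$ and a terminal.
- *Edge-weighted.* The graph is undirected, we delete edges, and paths are edge-disjoint.
- *Directed.* We delete arcs, and paths are arc-disjoint.

**Results:** We find the worst-case gap in each setting.

| Setting | Lower bound | Upper bound |
|---|---|---|
| Node-weighted (Theorem 1) | $4-\varepsilon$ for every $\varepsilon>0$ | $4$ |
| Edge-weighted (Theorem 2) | $2-\varepsilon$ (parallel edges) | $2$ |
| Directed, $h\ge2$ (Theorem 3) | $\frac12\lfloor\log_2h\rfloor$ | $6\lceil\log_2h\rceil+6$ |

Every upper bound comes with a deterministic polynomial-time algorithm. The question in [5] therefore has a positive answer, but the best constant for node weights is twice that for edge weights. The lower bound of $4$ also holds for the stronger node-disjoint relaxation of Barman and Chawla [2].

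In directed graphs the obstacle is not specific to the LP. Assuming the Small-Set Expansion Hypothesis, approximation within any constant is NP-hard (Theorem 4). By contrast, the directed problem with one terminal is solvable exactly [5].

**Main ideas:** In the node-weighted example we stand a triangular grid on every root-to-leaf path of a tree, and grids are shared where the paths overlap. An integral solution must cut each grid along some of its columns and some of its rows. In a single grid, the rows could be avoided by extending the separated region backward, toward the root. In a tree of large degree, only a few children of each node can do this, since their separated regions are disjoint. Almost every grid therefore pays in full.

The directed example is also built on a tree. Each leaf supplies detours into all the subtrees that branch off its root path. One deletable arc thus counts at every level in the LP, while an integral solution must clear whole subtrees. Placing an expansion instance at each leaf gives the hardness result.

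The three roundings use two numbers per node: its distance from $s$, and the extra length needed to reach it along two disjoint paths. One inequality controls the second number along a shortest-path tree.

**Related Work:** Barman and Chawla [2] improved the undirected single-source bound to $O(\log h)$, which is the best earlier bound we know for general costs. Constant factors were known for unit edge costs [4] and for the related subset feedback edge set problem [7]. Kolman and Scheideler [10] treat a single source with more than two routes. For multicut versions, and for hardness when the number of routes is large, see [6, 8].

We borrow several ideas. Lemma 1 is the inequality behind the Suurballe–Tarjan algorithm for shortest pairs of disjoint paths [13]; we include a short proof. Gap examples on triangular grids have been used for multiway cut [1] and linear 3-cut [3]. The halving argument in Section 5.2 is that of heavy-path decomposition [12]. Composing a hard instance along a tree is a familiar device from, for example, [9].

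## 2 Preliminaries

Let $c$ denote the costs. The *elements* are the nodes, edges or arcs, depending on the setting. Our examples contain undeletable elements of infinite cost; any sufficiently large finite cost would serve equally well. We write $a^+=\max\{a,0\}$ for a real number $a$.

**LP Relaxation:** Following [5], we give each element $a$ a length $x(a)$, and $x(P)$ is the total length of the elements of a path $P$. The relaxation is

$$\min\sum_a c(a)x(a)\quad\text{subject to}\quad x\ge0,\qquad x(P_1)+x(P_2)\ge1,$$

with one constraint for each pair $P_1,P_2$ of disjoint paths from $s$ to the same terminal. In the node-weighted setting $x$ is zero on $s$ and the terminals, and a node lying on both paths is counted in both terms. The LP is solvable in polynomial time, since minimum-cost flow gives a separation oracle.

Each rounding below has polynomially many possible outcomes, determined by explicit breakpoints of a random threshold. Trying them all makes the rounding deterministic.

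### 2.1 A Useful Lemma

Consider a digraph with arc lengths $x\ge0$, and discard the nodes that $s$ cannot reach. Let $d(v)$ be the distance from $s$ to $v$, and fix a shortest-path tree $T$. The *reduced length* of an arc is
$$\bar x(u,w)=x(u,w)+d(u)-d(w).$$
It is nonnegative, and it is zero on $T$.

Let $d_2(v)$ be the least total length of two arc-disjoint $s$–$v$ paths. We set $d_2(s)=0$, and $d_2(v)=\infty$ if there is no such pair. Define
$$g(v)=\min\{1,\ d_2(v)-2d(v)\},\qquad m(u,w)=\min_{z\in T[u,w]}g(z),$$
where $T[u,w]$ is the path between $u$ and $w$ in $T$, ignoring directions. Note that
$$d_2(t)\ge1\quad\text{implies}\quad 2d(t)+g(t)\ge1.\tag{1}$$

**Lemma 1** *Every arc $(u,w)$ outside $T$ satisfies $g(w)-m(u,w)\le\bar x(u,w)$.*

**Proof:** Let $z\in T[u,w]$ attain $m(u,w)$. We may assume that $w\ne s$ and $g(z)<1$. Let $A$ be the arc set of a shortest pair of arc-disjoint $s$–$z$ paths, with $A=\emptyset$ if $z=s$. Its reduced length is $g(z)$.

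We claim that $T\cup A\cup\{(u,w)\}$ contains two arc-disjoint $s$–$w$ paths. If not, Menger's theorem gives a set $X$ with $w\in X$ and $s\notin X$ that is entered by just one of these arcs. Every component of $T[X]$ is entered by its own tree arc. Hence $T[X]$ is connected, and the entering arc is a tree arc. It follows that $u\in X$, and then that $z\in X$. But now two arcs of $A$ enter $X$, a contradiction.

The two $s$–$w$ paths have total reduced length at most $g(z)+\bar x(u,w)$. This total is their length minus $2d(w)$, so it is at least $g(w)$. $\square$

For $\theta\ge0$, a *$\theta$-block* is a component of the subforest of $T$ induced by $\{v:g(v)>\theta\}$. A block does not contain $s$, and exactly one tree arc enters it. Two nodes $u,w$ lie in a common $\theta$-block exactly when $m(u,w)>\theta$. Thus
$$w\text{ lies in a $\theta$-block that misses }u\iff\theta\in J(u,w):=[\,m(u,w),\,g(w)\,).\tag{2}$$
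For an arc outside $T$, Lemma 1 bounds the length of this interval by the reduced length of the arc.

## 3 Node-Weighted 2-Route Cuts

We begin with the example. Fix $L\ge2$ and let $b=L^3$. View the strings of length at most $L$ over $\{1,\dots,b\}$ as a tree rooted at the empty string $\epsilon$.

A *site* is a pair $(\sigma,z)$, where $\sigma$ is a string and $z$ is an integer with $|\sigma|\le z\le L$. The site $(\sigma,z)$ is *adjacent* to $(\sigma,z\pm1)$ and to $(\sigma',z)$ for each tree neighbor $\sigma'$ of $\sigma$, whenever these are sites. The *floor site* of $\sigma$ is $f(\sigma)=(\sigma,|\sigma|)$. Sites with $z=L$ are *top sites*.

The graph $G$ is built as follows.

1. Each site has two undeletable nodes, its *anchors*.
2. Each site $(\sigma,z)$ has $b$ *hubs*, each of cost $b^{-|\sigma|-1}$. A hub is joined to the anchors of its own site and of all adjacent sites.
3. For each string $\sigma$ and each child $\sigma'$ there is a *link*, an edge with two new undeletable ends. One end is joined to both anchors of $f(\sigma)$, and the other to both anchors of $f(\sigma')$.
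4. The source is joined to both anchors of $f(\epsilon)$. For each top site, a new terminal is joined to both of its anchors.

Internally node-disjoint paths in $G$ are also edge-disjoint. So it suffices to give a fractional solution for the edge-disjoint version and to bound integral solutions of the node-disjoint version.

### 3.1 Feasibility

**Lemma 2** *Giving each hub length $1/L$, and all other nodes length $0$, is feasible for the LP. Its cost is $(L+1)(L+2)/(2L)$.*

**Proof:** The cost is $\frac1L\sum_{j=0}^L(L-j+1)$, as claimed. Fix the terminal $t$ of a top site $(\tau,L)$, and define
$$\pi(\sigma,z)=\frac{z-|\sigma|}{2}+|\sigma\wedge\tau|,$$
where $\sigma\wedge\tau$ is the longest common prefix. Adjacent sites differ in $\pi$ by exactly $1/2$. *Mark* the $|\tau|$ links along the tree path from $\epsilon$ to $\tau$.

Follow the value of $\pi$ over the anchors of an $s$–$t$ path. It starts at $0$ and ends at $(L+|\tau|)/2$. Passing through a hub or a marked link changes it by at most $1$. Every other passage between consecutive anchors leaves it unchanged. So the path contains at least $(L+|\tau|)/2$ hubs and marked links in total.

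Two edge-disjoint paths use at most $|\tau|$ marked links between them. They therefore make at least $L$ visits to hubs. $\square$

**Remark 3.1** The node-disjoint relaxation of [2] asks, for each terminal $t$, for node weights $y\ge0$ of total at most $1$ such that every $s$–$t$ path has $(x+y)$-length at least $1$. Our solution satisfies this as well. Put $y=1/L$ on one end of each marked link, and $y=(L-|\tau|)/(2L)$ on each of the two neighbors of $t$.

### 3.2 Cost Analysis

Let $F$ be a set of hubs that is feasible for the node-disjoint version. A site is *broken* if $F$ contains at least $b-1$ of its hubs. Two adjacent sites are *tied* unless both are broken. The *classes* are the connected components of the sites under ties.

Let $G^*$ be the multigraph on the classes with one edge for each link. A site is *inner* if, after deleting any one link from $G^*$, its class is connected to the class of $f(\epsilon)$. In particular, $f(\epsilon)$ is inner.

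**Lemma 3** *No top site is inner.*

**Proof:** Suppose a top site with terminal $t$ is inner, and let $y\notin\{s,t\}$ be any node of $G-F$. There is a sequence of sites from $f(\epsilon)$ to this top site in which consecutive sites are tied, or are joined by a link that avoids $y$. Every site has an anchor other than $y$. Every tie involves an unbroken site, which has a surviving hub other than $y$. Hence $s$ and $t$ are connected in $G-F-y$.

Since $s$ and $t$ are nonadjacent, Menger's theorem gives two internally disjoint $s$–$t$ paths in $G-F$. This contradicts the feasibility of $F$. $\square$

Call a string $\sigma'$ with parent $\sigma$ an *exit* if $f(\sigma)$ is inner and $f(\sigma')$ is not. Deleting some link separates $f(\sigma')$ from $f(\epsilon)$ in $G^*$. It can only be the link between $\sigma$ and $\sigma'$, because $f(\sigma)$ is inner. Let $Z(\sigma')$ be the set of sites in the component of $f(\sigma')$ after this link is deleted. This set contains no inner site, and it contains the floor sites of $\sigma'$ and all its descendants.

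The exit $\sigma'$ is *exceptional* if $Z(\sigma')$ contains a site $(\sigma,z)$ of its parent.

**Lemma 4** *Each string has at most $L$ exceptional children.*

**Proof:** Let $\sigma'$ and $\sigma''$ be distinct exits with parent $\sigma$. Each of $Z(\sigma')$ and $Z(\sigma'')$ is connected in $G^*$ and is left by a single link, which leads to the class of $f(\sigma)$. So both are components of $G^*$ minus that class. They are left by different links, so they are different components and hence disjoint. There are at most $L$ sites $(\sigma,z)$ other than the inner site $f(\sigma)$, and the bound follows. $\square$

**Lemma 5** $c(F)\ge 2L\,(1-1/L)(1-1/b)$.

**Proof:** Pick a leaf uniformly at random, and let $\sigma_0,\dots,\sigma_L$ be its prefixes. By Lemma 4, with probability at least $1-L^2/b=1-1/L$ none of them is exceptional. Consider such a leaf.

The site $f(\sigma_0)$ is inner, and $f(\sigma_L)$ is a top site. So some $\sigma_j$ with $1\le j\le L$ is an exit. Take the following sequences of adjacent sites.

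- For $0\le i\le j-2$, where $j$ is the index of the first exit, the column $(\sigma_i,i),(\sigma_i,i+1),\dots,(\sigma_i,L)$. Its first site is inner and its last is not.
- For $j\le z\le L$, the row $(\sigma_{j-1},z),(\sigma_j,z),\dots,(\sigma_z,z)$. Its last site is in $Z(\sigma_j)$. Its first site is not, since $\sigma_j$ is not exceptional.

These $(j-1)+(L-j+1)=L$ sequences are pairwise disjoint. The ends of each lie in different classes, so each contains two consecutive sites that are not tied. Both of these sites are broken. Thus at least $2L$ broken sites belong to prefixes of the leaf.

A string $\sigma$ is a prefix of the random leaf with probability $b^{-|\sigma|}$. Taking expectations,
$$\sum_{(\sigma,z)\text{ broken}}b^{-|\sigma|}\ \ge\ 2L(1-1/L).$$
Each broken site $(\sigma,z)$ contributes at least $(1-1/b)\,b^{-|\sigma|}$ to $c(F)$. $\square$

By Lemmas 2 and 5, the gap of $G$ is at least $4-O(1/L)$.

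### 3.3 A Matching Rounding

Now let $G$ be any node-weighted instance, which we may assume connected, and let $x$ be feasible. We form a digraph as follows.

- Each node $v\ne s$ becomes an arc $(v^-,v^+)$ of length $x(v)$. In the edge-disjoint version we take two parallel copies of this arc. We put $s^+=s$.
- Each edge $e$ becomes an arc $(e^-,e^+)$ of length $0$.
- For each end $v$ of $e$ there are *connectors at $v$*, namely $(v^+,e^-)$ and $(e^+,v^-)$, both of length $0$. The second is omitted when $v=s$.

Pairs of disjoint $s$–$t$ paths in $G$ correspond to pairs of arc-disjoint $s$–$t^-$ paths of the same length. We apply Section 2.1 to this digraph.

We have $g(e^+)=1$, because only one arc enters $e^+$. We also have $g(v^+)\ge g(v^-)$: the two are equal if the arc of $v$ is doubled, and $g(v^+)=1$ otherwise. For $v\neq s$ let
$$I(v)=[\,g(v^-)-x(v),\ g(v^-)+x(v)\,).$$

**Lemma 6** *If $a$ is an arc outside $T$ and $J(a)\neq\emptyset$, then $a$ is a connector at some $v\ne s$, and $J(a)\subseteq I(v)$.*

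**Proof:** Lemma 1 gives $\bar x(a)>0$. Only connectors at nodes $v\ne s$ can have positive reduced length. The reduced lengths of the two connectors between $v$ and $e$ add up to $d(v^+)-d(v^-)=x(v)$, so each is at most $x(v)$. If $a=(e^+,v^-)$, the claim now follows from Lemma 1.

Suppose $a=(v^+,e^-)$, and let $\mu=m(v^+,e^-)$. Then $\mu<g(e^-)\le\mu+x(v)$. Since $\bar x(a)>0$, we have $d(e^-)<d(v^+)$. So $e^-$ is not a descendant of $v^+$, and $T[v^+,e^-]$ passes through $v^-$. Hence $\mu=m(v^-,e^-)\le g(v^-)$, which gives $g(e^-)\le g(v^-)+x(v)$.

It remains to show that $\mu\ge g(v^-)-x(v)$. The value $\mu$ is attained at a node $z\ne e^-$ of $T[v^-,e^-]$. If $(e^+,v^-)$ is a tree arc, this path is $v^-,e^+,e^-$. Since $g(e^+)=1>\mu$, we then have $z=v^-$. Otherwise, note that $z\in T[v^-,e^+]$, because $e^-$ and $e^+$ are adjacent in $T$. Lemma 1 for the arc $(e^+,v^-)$ gives $g(v^-)\le\mu+x(v)$. $\square$

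The algorithm has three steps.

1. Pick $\theta$ uniformly from $[0,1)$.
2. Delete every $v$ with $2d(v^-)<1-\theta\le2d(v^+)$.
3. Delete every $v$ with $\theta\in I(v)$.

Each of Steps 2 and 3 deletes $v$ with probability at most $2x(v)$. Neither deletes a node with $x(v)=0$.

Consider a terminal $t$. If $2d(t^-)\ge1-\theta$, then every $s$–$t^-$ path has a first arc on which $2d$ reaches $1-\theta$. This arc has positive length, so it belongs to a node deleted in Step 2. Otherwise $g(t^-)>\theta$ by (1), and $t^-$ lies in a $\theta$-block. By (2) and Lemma 6, Step 3 destroys every non-tree arc entering this block. At most one entering arc remains, so $t$ is 2-separated. Together with the example, this proves the following.

**Theorem 1** *For node-weighted single-source 2-route cut in undirected graphs, with either edge-disjoint or node-disjoint paths, the supremum of the integrality gap is exactly $4$. A solution of cost at most $4$ times the LP optimum can be found in polynomial time.*

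## 4 Edge-Weighted 2-Route Cuts

If $s$ and a single terminal are joined by $k$ parallel edges of unit cost, the optimum is $k-1$ and the LP pays $k/2$. We show that no edge-weighted instance has a gap above $2$.

Let $x$ be feasible. Replace each edge by two opposite arcs and apply Section 2.1. Canceling opposite arcs turns two arc-disjoint paths into two edge-disjoint paths of no greater length, so $d_2(t)\ge1$ for every terminal $t$.

Put $r(v)=2d(v)+g(v)$. For a tree edge $pv$ with parent $p$, Lemma 1 for the reverse arc gives
$$g(p)-g(v)\le2x(pv).\tag{3}$$
Hence $r$ is nondecreasing down the tree. Also $r(s)=0$, and $r\ge1$ at the terminals by (1). The algorithm is as follows.

1. Pick $\rho$ uniformly from $[0,1)$, and let $B=\{v:r(v)\le\rho\}$.
2. For each tree edge $f=pv$ with $p\in B$ and $v\notin B$, let $\theta_f=\rho-2d(p)$. If $\theta_f<g(v)$, call $f$ *spared*, and let $S_f$ be the $\theta_f$-block containing $v$.
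3. Delete every edge that leaves $B$ or one of the sets $S_f$, except the spared edges.

**Lemma 7** *The deleted edges 2-separate every terminal.*

**Proof:** For a spared edge $f=pv$ we have $g(p)\le\theta_f$, because $p\in B$. So $S_f$ lies in the subtree rooted at $v$. As $r$ is monotone, these subtrees are disjoint from $B$ and from each other. After Step 3, therefore, only $f$ leaves $S_f$, and no edge leaves $B\cup\bigcup_fS_f$. No terminal is in $B$. Each terminal is thus either disconnected from $s$ or lies in some $S_f$. $\square$

**Lemma 8** *Each edge $e$ is deleted with probability at most $2x(e)$.*

**Proof:** Let $\mathcal E(u,w)$ be the event that some $S_f$ contains $w$ but not $u$. We first show that
$$\Pr[\mathcal E(u,w)]\le g(w)-m(u,w).\tag{4}$$
For $0\le\theta<g(w)$, let $p(\theta)$ be the tail of the tree arc entering the $\theta$-block of $w$. If $\mathcal E(u,w)$ occurs, then by (2) we have $\rho=\theta+2d(p(\theta))$ for some $\theta\in J(u,w)$. Since $p(\theta)$ is a step function, the map $\theta\mapsto\theta+2d(p(\theta))$ is a piecewise translation. It does not increase measure, and (4) follows.

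Let $e=uw$ be a non-tree edge with $r(u)\le r(w)$. It is deleted only if it leaves $B$, or one of $\mathcal E(u,w)$ and $\mathcal E(w,u)$ occurs. The probability of this is at most
$$r(w)-r(u)+g(w)+g(u)-2m(u,w)=2\big(d(w)-d(u)\big)+2\big(g(w)-m(u,w)\big).$$
By Lemma 1 this is at most $2x(e)$.

Let $e=pv$ be a tree edge with parent $p$. It leaves $B$ without being spared only when
$$2d(p)+\max\{g(p),g(v)\}\le\rho<r(v).$$
This interval has length $2x(e)-(g(p)-g(v))^+$, which is nonnegative by (3). If $\mathcal E(p,v)$ occurs, then $e$ itself is spared. The event $\mathcal E(v,p)$ has probability at most $(g(p)-g(v))^+$ by (4). The total is again at most $2x(e)$. $\square$

**Theorem 2** *For edge-weighted, edge-disjoint single-source 2-route cut in undirected graphs, the supremum of the integrality gap is exactly $2$. A solution of cost at most twice the LP optimum can be found in polynomial time.*

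## 5 Directed 2-Route Cuts

Both of our directed lower bounds use one construction. A *gadget* $\Gamma$ is a digraph with arc costs, an entry node, and *ports* $1,\dots,N$, which are nodes that need not be distinct. Given $\Gamma$ and $L\ge1$, we build an instance $D(\Gamma,L)$.

1. Take the strings of length at most $L$ over $\{1,\dots,N\}$, with an undeletable arc from each string $\sigma$ to each child $\sigma i$. The source is the empty string, and the terminals are the leaves.
2. Give each leaf $\ell$ its own copy $\Gamma_\ell$ of the gadget, with $\ell$ as its entry.
3. Whenever $\sigma$ is a proper prefix of $\ell$ and $\sigma i$ is not a prefix of $\ell$, add an undeletable arc from port $i$ of $\Gamma_\ell$ to $\sigma i$.

Let $X(\sigma i)$ consist of the subtree rooted at $\sigma i$ and the gadgets of its leaves. The *suppliers* of $\sigma i$ are the leaves that have prefix $\sigma$ but not prefix $\sigma i$. The arcs entering $X(\sigma i)$ are the tree arc $(\sigma,\sigma i)$ and one arc from port $i$ of each supplier.

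Given a set $F$ of gadget arcs, let $Q_\ell$ be the set of ports that $\ell$ cannot reach in $\Gamma_\ell-F$. Call $\sigma i$ *closed* if $i\in Q_\ell$ for every supplier $\ell$ of $\sigma i$.

**Lemma 9** *$F$ is feasible if and only if every leaf has a closed prefix, possibly the leaf itself.*

**Proof:** A gadget can be entered only at its leaf. So if $\sigma i$ is closed, every path from $s$ into $X(\sigma i)$ that avoids $F$ uses the arc $(\sigma,\sigma i)$.

Conversely, suppose a leaf $t$ is 2-separated. Its tree path survives, so by Menger's theorem some arc $(\sigma,\sigma i)$ of that path lies on all surviving $s$–$t$ paths. If $\sigma i$ were not closed, we could avoid this arc by going down to a supplier and through its port $i$. $\square$

### 5.1 A Logarithmic Gap

**Lemma 10** *For every $L\ge1$ there is an instance with $h=2^L$ terminals, $3h-1$ nodes, and integrality gap at least $L/2$.*

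**Proof:** Let $N=2$, and let $\Gamma$ be a single arc of cost $1$ from the entry to a node that serves as both ports. Give every gadget arc length $1/L$. The cost is $h/L$.

To check feasibility, take two arc-disjoint paths to a leaf $t$. For each nonempty prefix $\sigma i$ of $t$, one of them enters $X(\sigma i)$ by a non-tree arc. That path uses the gadget arc of a supplier of $\sigma i$. The $L$ prefixes have disjoint sets of suppliers, so the total length is at least $1$.

Now let $F$ be feasible. Among the strings that have a closed child, consider those that are minimal in the prefix order. By Lemma 9 their subtrees partition the leaves. In each such subtree, half of the leaves are suppliers of a closed string, and so have their arc in $F$. Hence $|F|\ge h/2$. $\square$

### 5.2 A Matching Rounding

Let $x$ be feasible for an arbitrary directed instance with $h\ge2$, and apply Section 2.1. Put $k=\lceil\log_2h\rceil$ and $W=1/(2k+2)$.

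For $0\le j\le2k$, the *level-$j$ blocks* are the $jW$-blocks. We regard blocks of different levels as different, even if they are equal as sets. A block of level $j\ge1$ lies in a unique block of level $j-1$, its *parent*. It is *major* if it holds more than half of its parent's terminals. The *rank* of a block is the number of major blocks among itself and its ancestors.

A level-$j$ block $X$ has at most one major child. If it has one, fix a terminal $t_X$ in that child and define
$$\psi_X(v)=d(v)+\big(m(v,t_X)-jW\big)^+.$$
Then $\psi_X=d$ outside $X$, and $\psi_X>W$ on the major child. The algorithm is as follows.

1. Pick $\rho\in[0,W)$ and $i\in\{0,\dots,k-1\}$ uniformly and independently. A block is *active* if it has rank $i$ and has a major child.
2. Delete each arc $(u,w)$ with $d(w)-x(u,w)\le\rho<d(w)$.
3. Delete each arc $(u,w)$ with $\psi_X(w)-x(u,w)\le\rho<\psi_X(w)$ for some active block $X\ni w$.

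**Lemma 11** *The deleted arcs 2-separate every terminal. Each arc $a$ is deleted with probability at most $6(k+1)x(a)$.*

**Proof:** Step 2 disconnects every terminal $t$ with $d(t)\ge W$. Any other terminal has $g(t)>2kW$ by (1), so it lies in blocks $X_0\supseteq\dots\supseteq X_{2k}$ of all levels. Each non-major step at least halves the number of terminals, so at least $k$ of $X_1,\dots,X_{2k}$ are major. Let $X$ be the parent of the $(i+1)$st of these. Then $X$ is active, and $S=\{v:\psi_X(v)>\rho\}$ contains $t$ but not $s$.

We claim that every arc $(u,w)$ off the tree path from $s$ to $t_X$ satisfies
$$\psi_X(w)-\psi_X(u)\le x(u,w).\tag{5}$$
For a tree arc this holds because $m(w,t_X)\le m(u,t_X)$. For a non-tree arc, use $m(u,t_X)\ge\min\{m(u,w),m(w,t_X)\}$ and $m(w,t_X)\le g(w)$. With Lemma 1 they give
$$m(w,t_X)-m(u,t_X)\le g(w)-m(u,w)\le\bar x(u,w),$$
and (5) follows.

An arc that enters $S$ and satisfies (5) is deleted: in Step 3 if $w\in X$, and in Step 2 otherwise. Along the tree path to $t_X$ the function $\psi_X$ is nondecreasing, so only one arc of that path enters $S$. Hence $t$ is 2-separated.

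For the cost, note that a node $w$ lies in at most $2k$ blocks of level less than $2k$. Each is active with probability at most $1/k$. So an arc $a$ into $w$ is deleted with probability at most $(1+2)\,x(a)/W=6(k+1)x(a)$. $\square$

**Theorem 3** *For directed single-source 2-route cut with at most $h$ terminals, $h\ge2$, the worst-case integrality gap lies between $\frac12\lfloor\log_2h\rfloor$ and $6\lceil\log_2h\rceil+6$. The upper bound is achieved in polynomial time.*

### 5.3 Hardness of Approximation

Let $H$ be a regular graph on $N$ vertices, with edge weights scaled so that every degree is $1$. For a vertex set $S$, let $\mathrm{cut}(S)$ be the weight of the edges leaving $S$. Let $\mathrm{in}(S)=|S|-\mathrm{cut}(S)$ be the total degree of $H[S]$.

The *Small-Set Expansion Hypothesis* [11] states that for every $\eta>0$ there is a $\delta\in(0,1)$ for which it is NP-hard to distinguish the following cases, where $k=\delta N$.

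- **Yes:** some set $S$ of $k$ vertices has $\mathrm{cut}(S)\le\eta k$.
- **No:** every set $S$ of $k$ vertices has $\mathrm{in}(S)\le\eta k$.

Fix an integer $M\ge24$, let $\eta=1/(4M^2)$, and take the corresponding $\delta$. We may assume $k\ge M$, since smaller instances can be solved by enumeration. Set $a=\eta k$ and $L=1+\lceil(\ln M)/\delta\rceil$.

The gadget $\Gamma$ has the vertices of $H$ as its ports. It contains:

- an arc of cost $Ma$ from the entry to a new node $y$;
- an arc of cost $\eta$ from $y$ to each port;
- two opposite arcs for each edge of $H$, each with cost equal to the weight of that edge.

Since $L$ is a constant, $D(\Gamma,L)$ has polynomial size.

**Lemma 12** *In the Yes case, the optimum of $D(\Gamma,L)$ is at most $3aN^L$.*

**Proof:** Suppose one of the first $L-1$ letters of a leaf $\ell$ lies in $S$. Then we delete the arcs of $\Gamma_\ell$ that enter $S$, at a cost of at most $2a$. For every other leaf we delete the first arc of its gadget, at a cost of $Ma$. Leaves of this second kind form a fraction $(1-\delta)^{L-1}\le1/M$ of all leaves, which gives the cost bound.

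We have $S\subseteq Q_\ell$ for all $\ell$, so every string ending in a letter of $S$ is closed. A leaf of the second kind is itself closed, because its suppliers are its siblings and they are also of the second kind. The solution is feasible by Lemma 9. $\square$

**Lemma 13** *In the No case, the optimum of $D(\Gamma,L)$ is at least $MaN^L/2$.*

**Proof:** Let $F$ be a feasible set of gadget arcs. We first show that if $|Q_\ell|\ge k/M$, then $F$ spends at least $Ma=k/(4M)$ in $\Gamma_\ell$. This is clear if the first arc of $\Gamma_\ell$ is deleted. Otherwise, with $Q=Q_\ell$, it spends at least $\eta|Q|+\mathrm{cut}(Q)$. There are three cases.

- If $|Q|\ge Mk$, then $\eta|Q|\ge Ma$.
- If $|Q|\le k$, then $Q$ lies in a set of size $k$, so $\mathrm{in}(Q)\le\eta k$. Hence $\mathrm{cut}(Q)\ge k/M-\eta k\ge Ma$.
- If $k<|Q|<Mk$, averaging over the $k$-subsets of $Q$ gives
$$\eta k\ \ge\ \frac{k(k-1)}{|Q|(|Q|-1)}\,\mathrm{in}(Q)\ \ge\ \frac{\mathrm{in}(Q)}{2M^2}.$$
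So $\mathrm{in}(Q)\le k/2$, and $\mathrm{cut}(Q)\ge k/2\ge Ma$.

It remains to show that at least half of the leaves have $|Q_\ell|\ge k/M$. Call a string *rich* if it has more than $N/(2L)$ closed children. Follow a uniformly random path from the root to a leaf. The probability that it ever steps from a string that is not rich to a closed child is at most $L\cdot\frac1{2L}=\frac12$. By Lemma 9, at least half of the leaves therefore have a rich proper prefix $\sigma$.

Such a leaf $\ell$ is a supplier of all but one of the children of $\sigma$. Using $L\le(2+\ln M)/\delta$, then $4+2\ln M\le M/2$, and finally $k\ge M$, we get
$$|Q_\ell|\ \ge\ \frac N{2L}-1\ \ge\ \frac{k}{4+2\ln M}-1\ \ge\ \frac{2k}M-1\ \ge\ \frac kM.\qquad\square$$

The two cases differ by a factor of at least $M/6$, and $M$ is arbitrary.

**Theorem 4** *Assuming the Small-Set Expansion Hypothesis, directed single-source 2-route cut is NP-hard to approximate within any constant factor.*

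## 6 Conclusions

Relative to the natural LP, the $O(\log n)$ guarantee of [5] for a single source improves to $2$ for edge weights with edge-disjoint paths, and to $4$ for node weights. Neither constant can be lowered. In directed graphs a logarithmic loss is necessary and sufficient.

Our undirected lower bounds concern the relaxations, and they do not exclude better algorithms of another kind. In particular, we do not know whether the node-weighted problem can be approximated within a factor below $4$. For directed graphs, we leave open whether the hardness can be raised to $\Omega(\log h)$, and whether it can be based on $\mathrm P\ne\mathrm{NP}$ alone.
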